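\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\textnormal{reg}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Worst-Case Bounds for Pure Equilibria in Multi-Lipschitz Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pure Equilibria in Multi-Lipschitz Games}
\institute{}
\maketitle

\begin{abstract}
Goldberg and Katzman introduced Multi-Lipschitz games, in which player $j$ can
change any other player's payoff by at most $\lambda_j$. Their reduction for
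\emph{mixed} equilibria depends on these values only through
$\Lambda=\sum_j\lambda_j$. We determine what can be guaranteed for \emph{pure}
equilibria. Let $\sigma^2=\sum_j\lambda_j^2$ and fix the number of actions. In
the worst case over $n$-player games with a given $\sigma$, the least $\epsilon$
for which an $\epsilon$-approximate pure equilibrium exists is
$\sigma(\sqrt{\ln n}+o(1))$. If $\Lambda$ is bounded instead of $n$, it is
$\sigma(\sqrt{2\ln(\Lambda/\sigma)}+o(1))$ as $\Lambda/\sigma\to\infty$. Earlier
examples gave only $\Omega(\sigma)$. For binary actions, we also determine the
threshold within a factor $2+o(1)$ along every fixed non-increasing sequence with
$\sum_j\lambda_j=\infty$ and $\sum_j\lambda_j^2\ln j<\infty$; for
$\lambda_j=1/j$ it is $(\frac12+o(1))\ln\ln\ln n$. Finally, for binary actions,
the worst-case randomized query complexity of purifying a given mixed equilibrium
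jumps from at most $n+1$ to $2^{\Omega(n)}$ around $\epsilon=\sigma\sqrt{\ln n}$,
even if an exact pure equilibrium is promised. The lower bounds hold with payoffs
in $[0,1]$ whenever $\epsilon<1$.
\end{abstract}

\section{Introduction}

In a Multi-Lipschitz game, each player $j$ has an \emph{influence} $\lambda_j$,
which bounds the effect of her action on the payoff of anyone else. When all
influences equal $\lambda$, these are the Lipschitz games of Azrieli and Shmaya
\cite{AS13}. For a fixed number of actions, such games always have a pure profile
in which every regret is $O(\lambda\sqrt{n\ln n})$. Goldberg and Katzman
\cite{GK21} allowed the influences to differ, so as to cover settings such as a
market with a few large institutions and many small traders. They gave a
query-efficient reduction from finding approximate mixed equilibria of
binary-action Multi-Lipschitz games to the same task in $O(\Lambda/n)$-Lipschitz
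games, where $\Lambda=\sum_j\lambda_j$.

That reduction replaces an influential player by a population, and a pure profile
of the population translates back to a mixed strategy. It therefore does not
transfer the existence of approximate pure equilibria. Nor could it: Matching
Pennies with $n-2$ dummy players has $\Lambda=2$ and no good pure profile. This
raises the question studied here:
\begin{quote}
\emph{Given the players' influences, how close to equilibrium can a pure profile
be guaranteed to come?}
\end{quote}
We show that, in the worst case, the Euclidean norm $\sigma$ of the influences
sets the scale, and $\Lambda$ contributes a factor of
$\sqrt{2\ln(\Lambda/\sigma)}$. In our examples this factor is caused by players
whose joint contribution to $\sigma$ is negligible.

\subsection{Prior Work}

The closest work is \cite{AS13}. Following Kalai \cite{Kal04}, it samples a pure
profile from a mixed equilibrium and takes a union bound over the players. Run
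with unequal influences, this argument gives regret $O(\sigma\sqrt{\ln mn})$ in
games with $m$ actions. In the other direction, \cite{AS13} uses a random sign
matrix to build a binary-action game with equal influences in which every pure
profile has regret $\Omega(\lambda\sqrt n)=\Omega(\sigma)$. We know of no earlier
example with a bounded number of actions in which the ratio of regret to $\sigma$
is unbounded.

Goldberg and Katzman proved query lower bounds \cite{GK21} and PPAD-completeness
\cite{GK23} for pure equilibria with equal influences, at parameters for which
existence is guaranteed. We use two devices from this literature. One is the
population game \cite{AS13,GK21}. The other is the last step of the rounding in
\cite{GK23}, in which all players of high regret switch at once.

The probabilistic and topological tools we borrow are credited where they are
used.

\subsection{Our Contributions}

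Our main contribution is a family of games that closes the gap between
$\Omega(\sigma)$ and $O(\sigma\sqrt{\ln n})$, including the leading constant. For
any fixed number of actions, Theorem~\ref{thm:main} identifies the worst case over
influence vectors as $\sigma\sqrt{\ln n}$, or $\sigma\sqrt{2\ln(\Lambda/\sigma)}$
in terms of $\Lambda$, up to an additive $o(\sigma)$. The examples have very
unequal influences, and we claim no new lower bound for ordinary Lipschitz games.

Section~\ref{subsec:vec} treats binary-action games with a prescribed influence
vector. Theorem~\ref{thm:vec} bounds the threshold on both sides by quantiles of
random sums $\sum_j\pm\lambda_j$, and neither of its leading constants can be
improved. The bounds agree within a factor $2+o(1)$ along every fixed
non-increasing sequence with $\sum_j\lambda_j=\infty$ and
$\sum_j\lambda_j^2\ln j<\infty$. We also obtain the order of growth for all power
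laws $\lambda_j=j^{-\alpha}$ with $\alpha\geq\frac12$.

Finally, Section~\ref{subsec:query} deduces that, for binary actions,
$\sigma\sqrt{\ln n}$ is also where the worst-case number of queries needed to
purify a mixed equilibrium becomes exponential. Some supporting proofs are placed
in the appendix.

\section{Preliminaries}

We adopt the following conventions.
\begin{itemize}
\item Boldface letters are vectors. A pure profile is written $\va$, and a
possibly mixed one $\vp$.
\item For an influence vector $\vl\in\R_{\geq0}^n$, we write $\Lambda=\|\vl\|_1$,
$\sigma=\|\vl\|_2$, $\Lambda_k=\sum_{j\leq k}\lambda_j$ and
$\sigma_{>k}^2=\sum_{j>k}\lambda_j^2$.
\item $\xi_1,\xi_2,\ldots$ are independent uniform signs.
\end{itemize}

\subsection{The Game Model}

The regret of player $i$ at $\va$ is
$\reg_i(\va)=\max_b u_i(b,\va_{-i})-u_i(\va)$. The profile $\va$ is an
\emph{$\epsilon$-approximate pure Nash equilibrium} ($\epsilon$-PNE) if all
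regrets are at most $\epsilon$. A mixed profile $\vp$ is an
\emph{$\epsilon$-well supported Nash equilibrium} ($\epsilon$-WSNE) if every
action that any player $i$ uses is an $\epsilon$-best response to $\vp_{-i}$.

\begin{definition}[Threshold]
A game is \emph{$\vl$-Multi-Lipschitz} if, for all $i\neq j$, changing the action
of $j$ alone changes $u_i$ by at most $\lambda_j$. The \emph{threshold} of $\vl$
is
\[\epsilon^*_m(\vl)=\sup_G\,\min_{\va}\,\max_i\,\reg_i(\va),\]
where $G$ ranges over $m$-action $\vl$-Multi-Lipschitz games with real payoffs.
We abbreviate $\epsilon^*_2$ to $\epsilon^*$.
\end{definition}

Scaling payoffs gives $\epsilon^*_m(c\vl)=c\,\epsilon^*_m(\vl)$ for $c>0$, and
duplicating an action gives $\epsilon^*_m\geq\epsilon^*$. Adding dummy players
cannot lower the threshold.

Binary-action games have actions $\pm1$, and we describe them by the
\emph{discrepancies} $D_i(\va)=u_i(1,\va_{-i})-u_i(-1,\va_{-i})$. In a
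$\vl$-Multi-Lipschitz game,
\begin{equation}\label{eq:disc}
D_i\text{ ignores }a_i,\text{ and flipping }a_j\text{ changes }D_i
\text{ by at most }2\lambda_j.
\end{equation}
Conversely, any functions satisfying \eqref{eq:disc} define such a game by
$u_i=\frac12+\frac12a_iD_i$. A profile is an $\epsilon$-PNE exactly when
$a_iD_i(\va)\geq-\epsilon$ for all $i$.

Truncating every $D_i$ to $[-B,B]$, where $B>\epsilon$, preserves both
\eqref{eq:disc} and the set of $\epsilon$-PNEs. Taking $B=1$ shows that all our
examples can be given payoffs in $[0,1]$, as in \cite{GK21}, when $\epsilon<1$.

\subsection{The Query Model}

A \emph{profile query} at $\va$ returns $(u_1(\va),\ldots,u_n(\va))$. In the
\emph{$\epsilon$-purification problem}, an algorithm receives $\vl$ and an exact
mixed Nash equilibrium of a $\vl$-Multi-Lipschitz game. It may make profile
queries, and must output an $\epsilon$-PNE. The output need not resemble the
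given equilibrium.

\subsection{Sampling and Repair}

A union bound over the players can be avoided, since dissatisfied players are
harmless if their total influence is small.

\begin{lemma}\label{lem:repair}
Let $t\geq0$, and let $U$ be the set of players with regret above $t$ at $\va$.
Switching every member of $U$ to a best response to $\va$ yields a
$\left(t+2\sum_{j\in U}\lambda_j\right)$-PNE.
\end{lemma}

\begin{proof}
Each player's resulting action is a $t$-best response to $\va$. The switches of
the others change the payoff of each of her actions by at most
$\sum_{j\in U}\lambda_j$.\qed
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\vp$ be a $d$-WSNE of an $m$-action $\vl$-Multi-Lipschitz game, and suppose
the influences of the players who randomize have Euclidean norm at most
$\bar\sigma$. Let $s>0$ and $\va\sim\vp$. The players with regret above
$d+\bar\sigma\sqrt{2s}$ at $\va$ have expected total influence at most
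$m\Lambda e^{-s}$. Hence the game has a
$\left(d+\bar\sigma\sqrt{2s}+2m\Lambda e^{-s}\right)$-PNE.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{McD89} states that a function of independent
variables, which changes by at most $c_j$ with the $j$th variable, exceeds its
mean by more than $r$ with probability at most $\exp(-2r^2/\sum_jc_j^2)$.
Condition on $a_i$, and apply this with $c_j=2\lambda_j$ to
$u_i(b,\cdot)-u_i(a_i,\cdot)$, whose mean is at most $d$. Summing over $b$,
player $i$ has regret above $d+\bar\sigma\sqrt{2s}$ with probability at most
$me^{-s}$. Linearity of expectation and Lemma~\ref{lem:repair} finish the
proof.\qed
\end{proof}

\section{Results}

There are three parts.
\begin{itemize}
\item In Section~\ref{subsec:main}, Theorem~\ref{thm:main} determines the
worst-case threshold.
\item In Section~\ref{subsec:vec}, Theorem~\ref{thm:vec} bounds the threshold of
a prescribed influence vector. Corollaries~\ref{cor:seq} and~\ref{cor:power}
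apply it to sequences of influences.
\item In Section~\ref{subsec:query}, Theorem~\ref{thm:query} bounds the query
complexity of purification.
\end{itemize}

\subsection{The Worst-Case Threshold}\label{subsec:main}

We need two Gaussian comparison results. The first is the special case of
\cite[Proposition~2.1]{CCK17} for sign vectors.

\begin{theorem}[\cite{CCK17}]\label{thm:cck}
Let $X_1,\ldots,X_k$ be independent centered random vectors in $\{\pm1\}^T$, with
$k\geq4$ and $T\geq3$. Let $Y=k^{-1/2}\sum_lX_l$, and let $Z$ be the centered
Gaussian vector with the same covariance. For an absolute constant $C$ and every
$r\in\R$,
\[\left|\Pr(\max_\tau Y_\tau\leq r)-\Pr(\max_\tau Z_\tau\leq r)\right|
\leq C\left(\ln^7(kT)/k\right)^{1/6}.\]
\end{theorem}

\begin{theorem}[\cite{Sle62}]\label{thm:slepian}
Let $Z,Z'$ be centered Gaussian vectors with unit variances and
$\E Z_\tau Z_{\tau'}\leq\E Z'_\tau Z'_{\tau'}$ for all $\tau,\tau'$. Then
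$\Pr(\max_\tau Z_\tau\leq r)\leq\Pr(\max_\tau Z'_\tau\leq r)$ for every $r$.
\end{theorem}

By scaling, it is enough to state the main result for $\sigma\leq1$.

\begin{theorem}[Main Result]\label{thm:main}
Fix $m\geq2$. As $R\to\infty$, with the number of players unrestricted,
\[\sup_{\|\vl\|_2\leq1,\ \|\vl\|_1\leq R}\epsilon^*_m(\vl)
=\sqrt{2\ln R}+O\left(\frac{\ln\ln R}{\sqrt{\ln R}}\right).\]
As the number of players $n\to\infty$,
\[\sup_{\vl\in\R^n_{\geq0},\ \|\vl\|_2\leq1}\epsilon^*_m(\vl)
=\sqrt{\ln n}+O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right).\]
\end{theorem}

The example has $k$ \emph{leaders} of influence $1$ and many \emph{observers} of
tiny influence. Each observer wants to announce the sign of a linear form in the
leaders' actions. At the regret we are aiming for, nearly all observers may
announce either sign, and the leaders cannot tell which announcements were forced.

We show that the announcements nevertheless confine the leaders' profile to a
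union of few Hamming balls (Lemma~\ref{lem:list}). For any such union, there is a
game among the leaders in which their \emph{average} regret is large throughout
the union (Lemma~\ref{lem:game}). The announcements select which of these games
the leaders play. Since the guarantee is linear in the payoffs, it survives when
observers of the same form disagree and the leaders face a mixture of games.

Throughout this subsection $K$ is a sufficiently large real number, and
\begin{gather*}
k=\lceil K^{20}\rceil,\qquad t=K\sqrt k,\qquad \rho=K^{-3},\qquad A=\rho k/K^2,\\
T=\lceil K^2e^{K^2/2}\rceil,\qquad M=kT+1,\qquad L=\lceil MA^2\rceil.
\end{gather*}

\begin{lemma}\label{lem:list}
There are $\vw_1,\ldots,\vw_M\in\{\pm1\}^k$ with the following property. For
$\vx\in\{\pm1\}^M$, let
\[C_{\vx}=\left\{\va\in\{\pm1\}^k:x_g\ip{\vw_g}{\va}\geq-t
\text{ for all }g\in[M]\right\}.\]
Then every $C_{\vx}$ has a subset $N_{\vx}$ of size less than $T$ such that each
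$\va\in C_{\vx}$ satisfies $\ip{\vc}{\va}>\rho k$ for some $\vc\in N_{\vx}$.
\end{lemma}

\begin{proof}
Call a tuple $\vc_1,\ldots,\vc_T\in\{\pm1\}^k$ \emph{spread} if
$\ip{\vc_\tau}{\vc_{\tau'}}\leq\rho k$ whenever $\tau\neq\tau'$. Say that $\vw$
\emph{splits} the tuple if $\max_\tau\ip{\vw}{\vc_\tau}>t$ and
$\min_\tau\ip{\vw}{\vc_\tau}<-t$.

Fix a spread tuple, and let $\vw\in\{\pm1\}^k$ be uniform. Apply
Theorem~\ref{thm:cck} to $X_l=w_l\,(c_{1,l},\ldots,c_{T,l})$. Since
$\ln(kT)=O(K^2)$, its error term is $O(1/K)$. The resulting Gaussian vector has
unit variances and covariances at most $\rho$. We compare it, by
Theorem~\ref{thm:slepian}, with
$Z'_\tau=\sqrt\rho\,\gamma_0+\sqrt{1-\rho}\,\gamma_\tau$, where
$\gamma_0,\ldots,\gamma_T$ are independent standard Gaussians. With
$z=(K+1/K)/\sqrt{1-\rho}$, this gives
\[\Pr\left(\max_\tau\ip{\vw}{\vc_\tau}\leq t\right)
\leq O(1/K)+\Pr\left(\gamma_0<-\sqrt K\right)+\Pr(\gamma_1\leq z)^T.\]
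As $z^2=K^2+O(1)$, we have $\Pr(\gamma_1>z)=\Omega(e^{-K^2/2}/K)$. So the last
term is $e^{-\Omega(K)}$, and the right side is at most $\frac14$. By symmetry,
the same bound holds for $\Pr(\min_\tau\ip{\vw}{\vc_\tau}\geq-t)$. Thus $\vw$
splits the tuple with probability at least $\frac12$.

There are at most $2^{kT}<2^M$ spread tuples. By a union bound, we can choose
$\vw_1,\ldots,\vw_M$ so that every spread tuple is split by some $\vw_g$.

A tuple split by $\vw_g$ cannot lie in $C_{\vx}$, whichever sign $x_g$ has. Let
$N_{\vx}$ be a maximal subset of $C_{\vx}$ whose distinct members have inner
products at most $\rho k$. Then $|N_{\vx}|<T$, and maximality gives the required
property.\qed
\end{proof}

\begin{lemma}\label{lem:game}
Let $N\subseteq\{\pm1\}^k$ have at most $T$ elements. There are functions
$f_1,\ldots,f_k:\{\pm1\}^k\to[-A,A]$ such that
\begin{enumerate}[(1)]
\item $f_j$ ignores $a_j$, and flipping any coordinate changes $f_j$ by at most
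$2$;
\item $\sum_ja_jf_j(\va)>tk$ whenever $\ip{\vc}{\va}>\rho k$ for some $\vc\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $N$ is empty, take $f_j=0$. Otherwise, for $\va\in\R^k$, let $\pi_{\va}$ be
the distribution on $N$ proportional to $e^{\ip{\vc}{\va}/A}$, and set
\[F_j(\va)=A\cdot\E_{\vc\sim\pi_{\va}}[c_j].\]
Then $|F_j|\leq A$, and
$\partial F_j/\partial a_l=\textnormal{Cov}_{\pi_{\va}}(c_j,c_l)\in[-1,1]$. Let
$f_j(\va)$ be the value of $F_j$ after the $j$th coordinate of $\va$ is set to
$0$. This gives (1), and $|f_j-F_j|\leq1$ on $\{\pm1\}^k$.

Now take $\va$ as in (2). The entropy of $\pi_{\va}$ satisfies
$H(\pi_{\va})\leq\ln T\leq\frac23K^2$, so
\[\E_{\vc\sim\pi_{\va}}\ip{\vc}{\va}
=A\ln\sum_{\vc\in N}e^{\ip{\vc}{\va}/A}-A\,H(\pi_{\va})
\geq\rho k-\tfrac23AK^2=\tfrac13\rho k.\]
Therefore $\sum_ja_jf_j(\va)\geq k\left(\frac13A\rho-1\right)$. Since
$A\rho=k/K^8\geq Kt$, this exceeds $tk$.\qed
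\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
For the first upper bound, apply Lemma~\ref{lem:sample} to an exact Nash
equilibrium with $\bar\sigma=1$ and $s=\ln R+\ln\ln R$. The second follows with
$R=\sqrt n$, because $\Lambda\leq\sigma\sqrt n$. For the lower bounds we may
assume $m=2$.

\paragraph{The game.}
Fix the vectors $\vw_g$ of Lemma~\ref{lem:list}, and let $f^{\vx}_j$ be the
functions that Lemma~\ref{lem:game} assigns to $N_{\vx}$. The $k$ leaders have
joint action $\va$. The observers form $M$ populations of size $L$, and member
$\ell$ of population $g$ has action $y_{g,\ell}$. Write $\vx\sim\vy$ when each
$x_g$ is, independently, the action of a uniformly random member of population
$g$. The discrepancies are
\[D_{g,\ell}(\va,\vy)=\ip{\vw_g}{\va},\qquad\qquad
D_j(\va,\vy)=-\E_{\vx\sim\vy}\,f^{\vx}_j(\va).\]

\paragraph{There is no $t$-PNE.}
Suppose that all observers have regret at most $t$ at $(\va,\vy)$. Then
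$y_{g,\ell}\ip{\vw_g}{\va}\geq-t$ for all $g,\ell$. So $\va\in C_{\vx}$ for every
$\vx$ that can be drawn from $\vy$. By Lemmas~\ref{lem:list} and~\ref{lem:game},
\[\sum_{j=1}^ka_jD_j(\va,\vy)
=-\E_{\vx\sim\vy}\sum_{j=1}^ka_jf^{\vx}_j(\va)<-tk.\]
Hence some leader has regret above $t$.

\paragraph{The influences.}
Flipping a leader changes any discrepancy by at most $2$. Flipping an observer
moves the law of $\vx$ by $1/L$ in total variation, so it changes any discrepancy
by at most $2A/L$. Thus \eqref{eq:disc} holds with influence $1$ for leaders and
$A/L$ for observers. Since $MA=O(K^{37}e^{K^2/2})$,
\begin{gather*}
\sigma^2=k+MA^2/L\leq k+1,\qquad\Lambda=k+MA\leq K^{38}e^{K^2/2},\\
n=k+ML\leq K^{76}e^{K^2}.
\end{gather*}

Given a large $R$, choose $K$ with $K^{38}e^{K^2/2}=R$, so that
$K^2=2\ln R-O(\ln\ln R)$. Divide all payoffs by $\sqrt{k+1}$. The resulting game
has at most $R^2$ players, $\sigma\leq1$ and $\Lambda\leq R$. At every pure
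profile, some regret exceeds
\[K\sqrt{\frac{k}{k+1}}
=\sqrt{2\ln R}-O\left(\frac{\ln\ln R}{\sqrt{\ln R}}\right).\]
This is the first lower bound. For the second, take $R=\sqrt n$ and add dummy
players.\qed
\end{proof}

\begin{remark}
Only polylogarithmically many of the players are leaders, and all the observers
together account for at most a $1/k$ fraction of $\sigma^2$. For any fixed
profile of the observers, Lemma~\ref{lem:sample} gives the leaders a pure profile
with regret $O(\sigma\sqrt{\ln\ln n})$. It is the observers' reactions that raise
this to $\sigma\sqrt{\ln n}$.
\end{remark}

\subsection{Prescribed Influence Vectors}\label{subsec:vec}

In this subsection all games have binary actions, and
$\lambda_1\geq\dots\geq\lambda_n>0$. For $s>0$, define
\[\Psi(\theta)=\sum_{j=1}^n\ln\cosh(\theta\lambda_j),\qquad\qquad
Q(s)=\inf_{\theta>0}\frac{s+\Psi(\theta)}{\theta}.\]
Let $\Psi_k$ and $Q_k$ be the same quantities for $(\lambda_1,\ldots,\lambda_k)$.
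The following standard estimates say that $Q(s)$ is essentially the upper
$e^{-s}$-quantile of $S=\sum_j\lambda_j\xi_j$. Montgomery-Smith \cite{MS90} gives
a related description up to constant factors.

\begin{lemma}[Appendix~\ref{app:Q}]\label{lem:Q}
\begin{enumerate}[(1)]
\item $\Pr(S>Q(s))\leq e^{-s}$. If $s>4$, then
$\Pr\left(S\geq(1-2/\sqrt s)\,Q(s)\right)\geq\frac12e^{-s-2\sqrt s}$.
\item $Q(cs)\geq c\,Q(s)$ for $0<c\leq1$, and
$Q_k(s)\leq Q(s)\leq Q_k(s)+\sigma_{>k}\sqrt{2s}$ for $0\leq k\leq n$.
\item $Q_k(s)\leq\Lambda_k$, with equality if $s\geq k\ln2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:vec}
\begin{enumerate}[(1)]
\item If $s>4$ and $1\leq k<n$ satisfy
$\Lambda-\Lambda_k\geq16e^{s+2\sqrt s}\Lambda_k$, then
\[\epsilon^*(\vl)\geq\left(\frac12-\frac1{\sqrt s}\right)Q_k(s).\]
\item For every $s>0$, $\epsilon^*(\vl)\leq Q(s)+2\Lambda e^{-s}$.
\end{enumerate}
\end{theorem}

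The example for (1) is a weighted and biased version of the random sign-matrix
game of \cite{AS13}. The bias makes an observer's action $+1$ reliable, at the
cost of a factor $2$ that Theorem~\ref{thm:main} had to avoid. Part (2) is proved
in Appendix~\ref{app:upper}.

\begin{proof}[Theorem~\ref{thm:vec}(1)]
Let $t=(1-2/\sqrt s)\,Q_k(s)$. Choose independent uniform signs $w_{ij}$ for
$j\leq k<i$, and define
\[S_i(\va)=\sum_{j\leq k}w_{ij}\lambda_ja_j,\qquad\qquad
Y(\va)=\sum_{i>k:\ S_i(\va)\geq t}\lambda_i.\]
For fixed $a_1,\ldots,a_k$, the events $S_i(\va)\geq t$ are independent. By
Lemma~\ref{lem:Q}(1), their common probability $q$ satisfies
$q(\Lambda-\Lambda_k)\geq8\Lambda_k$. Since $1-e^{-u}\geq u/2$ on $[0,1]$,
\[\E\,e^{-Y(\va)/\lambda_k}
\leq\prod_{i>k}\left(1-\frac{q\lambda_i}{2\lambda_k}\right)
\leq e^{-4\Lambda_k/\lambda_k}.\]
Hence $\Pr(Y(\va)\leq\Lambda_k)\leq e^{-3\Lambda_k/\lambda_k}\leq e^{-3k}$. By a
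union bound over the $2^k$ choices of $a_1,\ldots,a_k$, we can fix the signs so
that $Y(\va)>\Lambda_k$ for every $\va$. Define
\[D_i(\va)=S_i(\va)-\frac t2\quad(i>k),\qquad
D_j(\va)=-\sum_{i>k}w_{ij}\lambda_i(1+a_i)\quad(j\leq k).\]
These functions satisfy \eqref{eq:disc}.

Suppose $\va$ is an $\epsilon$-PNE with $\epsilon<t/2$, and let $i>k$. If
$S_i(\va)\geq t$, then $a_i=1$. If $a_i=1$, then $S_i(\va)>0$. Therefore
\[\sum_{j\leq k}\lambda_ja_jD_j(\va)
=-2\sum_{i>k:\ a_i=1}\lambda_iS_i(\va)\leq-2t\,Y(\va)<-2t\Lambda_k.\]
But the left side is at least $-\epsilon\Lambda_k$, a contradiction.\qed
\end{proof}

Now fix an infinite sequence of influences, and write $\epsilon^*_n$ for the
threshold of its first $n$ terms.

\begin{corollary}\label{cor:seq}
Let $\lambda_1\geq\lambda_2\geq\dots>0$ satisfy $\sum_j\lambda_j=\infty$ and
$\sum_j\lambda_j^2\ln j<\infty$. Then $Q_n(\ln\Lambda_n)\to\infty$ and, as
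$n\to\infty$,
\[\left(\tfrac12-o(1)\right)Q_n(\ln\Lambda_n)\leq\epsilon^*_n
\leq Q_n(\ln\Lambda_n)+2.\]
\end{corollary}

\begin{proof}
Let $s_n=\ln\Lambda_n$. For large $n$, Lemma~\ref{lem:Q} gives
$Q_n(s_n)\geq\Lambda_{\lfloor s_n\rfloor}\to\infty$. The upper bound is
Theorem~\ref{thm:vec}(2) with $s=s_n$.

For the lower bound, fix $\eta\in(0,\frac12)$. Let $s=(1-2\eta)s_n$, and let $k$
be least with $\Lambda_k\geq e^{\eta s_n}$. Then
$\Lambda_k\leq e^{\eta s_n}+\lambda_1$, so Theorem~\ref{thm:vec}(1) applies for
large $n$. Moreover $k\geq e^{\eta s_n}/\lambda_1$, so
\[\sigma_{>k}^2\leq\frac1{\ln k}\sum_j\lambda_j^2\ln j=O_\eta(1/s_n).\]
Lemma~\ref{lem:Q}(2) now gives $Q_k(s)\geq(1-2\eta)Q_n(s_n)-O_\eta(1)$. Let
$n\to\infty$ and then $\eta\to0$.\qed
\end{proof}

Sampling is not always the best way to treat the most influential players. The
next bound handles them by a fixed-point argument, and pays about half of their
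total influence.

\begin{proposition}[Appendix~\ref{app:round}]\label{prop:round}
For every $1\leq k\leq n$ and $s>0$,
\[\epsilon^*(\vl)\leq\tfrac12\Lambda_k+\tfrac12Q_k(\ln4k)
+\sigma_{>k}\sqrt{2s}+4\Lambda e^{-s}.\]
\end{proposition}

\begin{corollary}\label{cor:power}
For $\lambda_j=j^{-\alpha}$ with $\alpha\geq\frac12$ fixed,
\[\epsilon^*_n=\begin{cases}
\Theta(\ln n)&\text{if }\alpha=\frac12,\\
\Theta\left((\ln n)^{1-\alpha}\right)&\text{if }\frac12<\alpha<1,\\
\left(\frac12+o(1)\right)\ln\ln\ln n&\text{if }\alpha=1,\\
\Theta(1)&\text{if }\alpha>1.
\end{cases}\]
\end{corollary}

\begin{proof}
Again let $s_n=\ln\Lambda_n$. By Lemma~\ref{lem:Q}, for $1\leq s\leq n$,
\begin{equation}\label{eq:sandwich}
\Lambda_{\lfloor s\rfloor}\leq Q_n(s)
\leq\Lambda_{\lfloor s\rfloor}+\sigma_{>\lfloor s\rfloor}\sqrt{2s}.
\end{equation}

If $\alpha=\frac12$, then $\sigma^2=O(\ln n)$, and Theorem~\ref{thm:main} gives
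the upper bound. For the lower bound, use Theorem~\ref{thm:vec}(1) with
$k=\lfloor\sqrt n\rfloor$ and $s=\frac15\ln n$. By convexity,
$\Psi_k(\theta)/\theta$ is non-decreasing. Separating the cases $\theta\leq1$ and
$\theta\geq1$ gives $Q_k(s)\geq\min\{s,\Psi_k(1)\}=\Omega(\ln n)$.

If $\frac12<\alpha<1$, then both sides of \eqref{eq:sandwich} are
$\Theta(s^{1-\alpha})$, and $s_n=\Theta(\ln n)$. Apply Corollary~\ref{cor:seq}.

If $\alpha=1$, then \eqref{eq:sandwich} gives $Q_n(s)=\ln s+O(1)$, and
$s_n\sim\ln\ln n$. Corollary~\ref{cor:seq} gives the lower bound.
Proposition~\ref{prop:round}, with $s=s_n$ and $k=\lceil s_n\rceil$, gives
$\epsilon^*_n\leq\frac12\ln s_n+O(\ln\ln s_n)$.

If $\alpha>1$, then Lemma~\ref{lem:repair} with $t=0$ gives
$\epsilon^*_n\leq2\Lambda_n=O(1)$. Matching Pennies between the first two players
gives $\epsilon^*_n\geq\lambda_2$.\qed
\end{proof}

\begin{remark}
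The case $\alpha=1$ shows that the constant $\frac12$ in
Theorem~\ref{thm:vec}(1) cannot be raised. Since $Q(s)\leq\sigma\sqrt{2s}$,
Theorem~\ref{thm:main} shows that the coefficient of $Q(s)$ in
Theorem~\ref{thm:vec}(2) cannot be lowered.
\end{remark}

\subsection{A Query Lower Bound}\label{subsec:query}

Below the threshold a game may still happen to have a pure equilibrium. Hiding
one in the games of Theorem~\ref{thm:main} shows that it can be hard to find,
even when a mixed equilibrium is known.

\begin{theorem}\label{thm:query}
Fix $\eta\in(0,1)$, and let $0<\sigma_0\leq1/\sqrt{\ln n}$. Consider
$\epsilon$-purification of $n$-player binary-action games with payoffs in $[0,1]$
and $\|\vl\|_2\leq\sigma_0$, as $n\to\infty$.
\begin{enumerate}[(1)]
\item For $\epsilon=(1+\eta)\sigma_0\sqrt{\ln n}$, a randomized algorithm
succeeds with probability $1-o(1)$ using $n+1$ profile queries.
\item For $\epsilon=(1-\eta)\sigma_0\sqrt{\ln n}$, any randomized algorithm
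making $q$ profile queries has worst-case success probability at most
$(q+1)e^{-n/16}$. This holds even on games that have an exact pure equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), sample $\va$ from the given equilibrium, and query $\va$ and its $n$
neighbors. This reveals all regrets and best responses. Apply
Lemma~\ref{lem:repair} with $t=\sigma_0\sqrt{2s}$, where
$s=\frac12\ln n+\ln\ln n$. By Lemma~\ref{lem:sample} and Markov's inequality, the
switched players have total influence at most $\sigma_0$ with probability at
least $1-2/\ln n$. In that event, every regret is at most
$t+2\sigma_0\leq\epsilon$.

For (2), let $B=\sigma_0\sqrt{\ln n}$, so that $\epsilon<B\leq1$.
Theorem~\ref{thm:main} and truncation give a game on $\lfloor n/2\rfloor$ players
with no $\epsilon$-PNE, with $|D_i|\leq B$, and with influences of Euclidean norm
at most $(1-\eta/2)\sigma_0$. Add $n'=\lceil n/2\rceil$ players of discrepancy
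$0$, whose joint action is $\vy$. For a hidden $\vz\in\{\pm1\}^{n'}$, multiply
every discrepancy by
\[\chi(\vy)=\min\left\{1,\ \frac4{n'}\,|\{l:y_l\neq z_l\}|\right\}.\]
The new players have influence $2B/n'$. They add $4B^2/n'=o(\sigma_0^2)$ to the
squared norm, which therefore stays below $\sigma_0^2$.

Every profile with $\vy=\vz$ is an exact pure equilibrium, while no profile with
$\chi(\vy)=1$ is an $\epsilon$-PNE. A Nash equilibrium of the smaller game,
together with $\vy=(1,\ldots,1)$, is a Nash equilibrium for every $\vz$. We give
this equilibrium to the algorithm.

Fix the algorithm's coins, and run it on the game with $\chi$ replaced by $1$.
Its queries and output are then independent of $\vz$. For uniform $\vz$,
Hoeffding's inequality shows that each of these $q+1$ profiles has $\chi<1$ with
probability at most $e^{-n'/8}\leq e^{-n/16}$. If none does, the run on the true
game is identical, and its output is wrong.\qed
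\end{proof}

\section{Further Directions}

Theorem~\ref{thm:vec} does not determine the threshold of every vector. Its two
bounds can differ by an unbounded factor when the influences are nearly equal,
and they do so for $\lambda_j=j^{-\alpha}$ with $\alpha<\frac12$. A single formula
valid up to constants for all $\vl$ would be of interest. We have also not
determined the leading constant for $\frac12\leq\alpha<1$, or the form of
Theorem~\ref{thm:main} when $m$ grows with $n$. Finally, the game in
Theorem~\ref{thm:vec}(1) is polymatrix, whereas the one in
Theorem~\ref{thm:main} is not. Can polymatrix games attain the constant of
Theorem~\ref{thm:main}?

\begin{thebibliography}{99}
\bibitem{AH00} Aharoni, R., Haxell, P.: Hall's theorem for hypergraphs. J. Graph
Theory \textbf{35}(2), 83--88 (2000)
\bibitem{AS13} Azrieli, Y., Shmaya, E.: Lipschitz games. Math. Oper. Res.
\textbf{38}(2), 350--357 (2013)
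\bibitem{Bjo95} Bj\"orner, A.: Topological methods. In: Handbook of
Combinatorics, pp. 1819--1872. Elsevier (1995)
\bibitem{CCK17} Chernozhukov, V., Chetverikov, D., Kato, K.: Central limit
theorems and bootstrap in high dimensions. Ann. Probab. \textbf{45}(4),
2309--2352 (2017)
\bibitem{GK21} Goldberg, P.W., Katzman, M.J.: Lower bounds for the query
complexity of equilibria in Lipschitz games. arXiv:2107.03898 (2021)
\bibitem{GK23} Goldberg, P.W., Katzman, M.J.: PPAD-complete approximate pure Nash
equilibria in Lipschitz games. Theor. Comput. Sci. \textbf{980}, 114218 (2023)
\bibitem{Kah09} Kahle, M.: Topology of random clique complexes. Discrete Math.
\textbf{309}(6), 1658--1671 (2009)
\bibitem{Kal04} Kalai, E.: Large robust games. Econometrica \textbf{72}(6),
1631--1665 (2004)
\bibitem{Mau91} Maurey, B.: Some deviation inequalities. Geom. Funct. Anal.
\textbf{1}(2), 188--197 (1991)
\bibitem{McD89} McDiarmid, C.: On the method of bounded differences. In: Surveys
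in Combinatorics, pp. 148--188. Cambridge University Press (1989)
\bibitem{Mes01} Meshulam, R.: The clique complex and hypergraph matching.
Combinatorica \textbf{21}(1), 89--94 (2001)
\bibitem{MS90} Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc.
Amer. Math. Soc. \textbf{109}(2), 517--522 (1990)
\bibitem{Sle62} Slepian, D.: The one-sided barrier problem for Gaussian noise.
Bell Syst. Tech. J. \textbf{41}(2), 463--501 (1962)
\bibitem{Tal95} Talagrand, M.: Concentration of measure and isoperimetric
inequalities in product spaces. Publ. Math. IH\'ES \textbf{81}, 73--205 (1995)
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:Q}: Quantiles of Random Sums}\label{app:Q}

\begin{proof}
Part (3) follows from $u-\ln2\leq\ln\cosh u\leq u$ for $u\geq0$, letting
$\theta\to\infty$ for the upper bound.

In (2), the first two inequalities hold because $\ln\cosh\geq0$. For the third,
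take $\theta_1,\theta_2>0$ and $\theta=\min\{\theta_1,\theta_2\}$. The function
$\ln\cosh(u)/u$ is non-decreasing, and $\ln\cosh u\leq u^2/2$. So
\[\frac{s+\Psi(\theta)}{\theta}\leq\frac{s+\Psi_k(\theta_1)}{\theta_1}
+\frac{s}{\theta_2}+\frac{\theta_2\sigma_{>k}^2}{2}.\]
Take the infimum over $\theta_1$ and $\theta_2$.

The first claim of (1) is Markov's inequality, since
$\E e^{\theta S}=e^{\Psi(\theta)}$. For the second, if $s\geq n\ln2$ then
$S=\Lambda=Q(s)$ with probability $2^{-n}\geq e^{-s}$. So suppose $s<n\ln2$. The
function
\[\kappa(u)=u\tanh u-\ln\cosh u=\int_0^u\frac{v\,dv}{\cosh^2v}
\geq\frac{u^2}{2\cosh^2u}\]
increases from $0$ to $\ln2$ on $[0,\infty)$. Choose $\theta>0$ with
$\sum_j\kappa(\theta\lambda_j)=s$, and tilt the law of the signs by the density
$e^{\theta S-\Psi(\theta)}$. Under the tilted law, $S$ has mean
\[\mu=\sum_j\lambda_j\tanh(\theta\lambda_j)=\frac{s+\Psi(\theta)}{\theta}
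\geq\max\left\{Q(s),\frac s\theta\right\},\]
and $\theta S$ has variance
$\sum_j(\theta\lambda_j)^2/\cosh^2(\theta\lambda_j)\leq2s$. By Chebyshev's
inequality, the event $|\theta S-\theta\mu|\leq2\sqrt s$ has tilted probability
at least $\frac12$. On this event, the density is at most $e^{s+2\sqrt s}$, and
$S\geq(1-2/\sqrt s)\mu\geq(1-2/\sqrt s)Q(s)$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:vec}(2): Balancing the Two Tails}
\label{app:upper}

We use a weighted form of an inequality of Talagrand \cite{Tal95}, and prove it
by Maurey's tensorization argument \cite{Mau91}.

\begin{claim}
Let $c_1,\ldots,c_n\geq0$ and $\delta(\vx,\vy)=\sum_{j:x_j\neq y_j}2c_j$. Suppose
$f(\vx)+g(\vy)\leq\delta(\vx,\vy)$ for all $\vx,\vy\in\{\pm1\}^n$. Then, under any
product distribution, $\E e^f\cdot\E e^g\leq\prod_j\cosh^2c_j$.
\end{claim}

\begin{proof}
For $n=1$, let $\tilde f(x)=\min_y(\delta(x,y)-g(y))$. Then $f\leq\tilde f$,
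$g\leq-\tilde f$ and $|\tilde f(1)-\tilde f(-1)|\leq2c_1$. If $p$ is the
probability of $+1$, then
\[\E e^{\tilde f}\cdot\E e^{-\tilde f}
\leq1+2p(1-p)(\cosh2c_1-1)\leq\cosh^2c_1.\]
For $n>1$, write $\vx',\vy'$ for the first $n-1$ coordinates. Let
$\bar f(\vx')=\ln\E_{x_n}e^{f(\vx)}$ and $\bar g(\vy')=\ln\E_{y_n}e^{g(\vy)}$.
The case $n=1$ gives
$\bar f(\vx')+\bar g(\vy')-2\ln\cosh c_n\leq\delta(\vx',\vy')$, and induction
applies.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:vec}(2)]
Take $r>Q(s)$, and $\theta>0$ with $\theta r\geq s+\Psi(\theta)$. Apply the claim
to $f=\theta D_i$, $g=-\theta D_i$ and $c_j=\theta\lambda_j$. By Markov's
inequality, every mixed profile satisfies
\[\Pr(D_i>r)\cdot\Pr(D_i<-r)\leq e^{2\Psi(\theta)-2\theta r}\leq e^{-2s}.\]
Consider the auxiliary game in which player $i$ receives $-1$ if
$a_iD_i(\va)<-r$, and $0$ otherwise. Sample $\va$ from a Nash equilibrium of this
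game. Since $i$ is best-responding, her regret in the original game exceeds $r$
with probability
\[\min\{\Pr(D_i>r),\ \Pr(D_i<-r)\}\leq e^{-s}.\]
So for some $\va$, the players with regret above $r$ have total influence at most
$\Lambda e^{-s}$. Apply Lemma~\ref{lem:repair}, and let $r$ decrease to
$Q(s)$.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:round}: Rounding the Leaders}
\label{app:round}

We assign to each mixed profile of the first $k$ players, continuously, a lottery
over pure profiles that are pairwise close. The assignment is built face by face,
in the manner of Aharoni and Haxell \cite{AH00}. It rests on a connectivity
criterion due to Meshulam and Chudnovsky (see \cite{Mes01,Kah09}), for which we
include a proof in the form we need.

\begin{claim}
Let $r\geq-1$. Suppose that, in a finite non-empty graph, any set of at most
$2r+2$ vertices lies in the closed neighborhood of some vertex. Then the clique
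complex of the graph is $r$-connected.
\end{claim}

\begin{proof}
The nerve theorem \cite[Theorem~10.6]{Bjo95} concerns a complex covered by
subcomplexes whose non-empty $j$-fold intersections are $(r-j+1)$-connected. It
states that such a complex is $r$-connected if and only if the nerve of the cover
is.

We induct on $r$. For $r=-1$ the claim only asserts non-emptiness. For $r\geq0$,
cover the complex by the closed stars of its vertices, which are contractible.
For $2\leq j\leq r+2$, an intersection of $j$ stars is the clique complex on the
common closed neighborhood of their centers. There, any $2r+2-j$ vertices lie in
a closed neighborhood, as one sees by adding the centers to the set. Since
$2r+2-j\geq2(r-j+1)+2$, the intersection is $(r-j+1)$-connected by induction. For
larger $j$ there is no condition. Finally, any $2r+2$ stars meet. So the nerve
contains the full $(2r+1)$-skeleton of the simplex on its vertices, and is
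$r$-connected.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:round}]
For $\vh,\vh'\in\{\pm1\}^k$, let
$\dist(\vh,\vh')=\sum_{j:h_j\neq h'_j}\lambda_j$. Set
$d=\frac12\Lambda_k+\frac12Q_k(\ln4k)$. For each face $\Phi$ of $[-1,1]^k$, let
$X_\Phi$ be the clique complex on the vertices of $\Phi$, where two vertices are
adjacent if their distance is at most $d$.

Let $J$ be the set of free coordinates of $\Phi$. The distance from a fixed
vertex of $\Phi$ to a uniformly random one is distributed as
$\frac12\sum_{j\in J}\lambda_j(1+\xi_j)$. Deleting coordinates cannot increase
$Q_k$, so by Lemma~\ref{lem:Q}(1) this distance exceeds $d$ with probability at
most $\frac1{4k}$. Hence any $2k$ vertices of $\Phi$ are within distance $d$ of a
common vertex of $\Phi$. By the claim, $X_\Phi$ is $(k-1)$-connected.

We now map $[-1,1]^k$ continuously, so that each face $\Phi$ goes into $X_\Phi$.
Vertices go to themselves. Once the boundary of $\Phi$ has been mapped, we have a
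map from a sphere of dimension at most $k-1$ into $X_\Phi$, and it extends over
$\Phi$. Read points of the complexes as probability distributions. This yields
distributions $\nu_{\vz}$ on $\{\pm1\}^k$, continuous in $z_1,\ldots,z_k$, such
that
\begin{enumerate}[(1)]
\item any two points in the support of $\nu_{\vz}$ are within distance $d$;
\item if $j\leq k$ and $z_j=\pm1$, then $h_j=z_j$ for all $\vh$ in the support.
\end{enumerate}

Fix a $\vl$-Multi-Lipschitz game. For $\vz\in[-1,1]^n$, let $\vp(\vh,\vz)$ be the
profile in which the first $k$ players play $\vh$, and each $j>k$ mixes with mean
$z_j$. Let $\bar D_i(\vh,\vz)$ be the expectation of $D_i$ under this profile,
and define
\[v_i(\vz)=\E_{\vh\sim\nu_{\vz}}\,\phi\left(\bar D_i(\vh,\vz)\right),\qquad
\phi(u)=\textnormal{sign}(u)\max\{|u|-d,0\}.\]
The map sending each $z_i$ to $z_i+v_i(\vz)$, truncated to $[-1,1]$, is
continuous. By Brouwer's theorem it has a fixed point $\vz$. Take any $\vh$ in
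the support of $\nu_{\vz}$.

Suppose $\bar D_i(\vh,\vz)>d$. By the diameter bound on the support and
\eqref{eq:disc}, $\bar D_i(\vh',\vz)>-d$ for every $\vh'$ in the support. So
$v_i(\vz)>0$, which forces $z_i=1$. Player $i$ therefore plays $+1$ with
certainty in $\vp(\vh,\vz)$; for $i\leq k$ this uses the second property of
$\nu_{\vz}$. The case $\bar D_i(\vh,\vz)<-d$ is symmetric.

Thus $\vp(\vh,\vz)$ is a $d$-WSNE in which only players $j>k$ randomize.
Lemma~\ref{lem:sample}, with $m=2$ and $\bar\sigma=\sigma_{>k}$, completes the
proof.\qed
\end{proof}

\end{document}
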